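# A Gene-Length Threshold for the Worst-Case Sample Complexity of Summary Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Summary methods reduce each gene alignment to a tree, possibly annotated with branch lengths and supports, and then combine the trees. Weighting by these annotations narrows the gap with concatenation. We determine when annotations can close it, in the worst case over species trees with $n$ species, bounded height, and internal branches of length at least $f$. We assume the multi-species coalescent with a constant population size parameter $\theta=O(f)$. Each gene has $\ell$ sites, evolving under a fixed, known, time-reversible model without rate variation across sites. We let $f\to0$ with $n$ and $\ell$ polynomial in $1/f$. A summary is any record of polylogarithmically many bits per species computed from one gene alone.

Up to subpolynomial factors, $1+1/(\ell f^2)$ genes are necessary and sufficient given the full alignments. If $\ell$ is below $1/f$ by a logarithmic factor, the best summary method needs $\min(\ell,n)$ times as many genes, whatever gene tree estimator and weights it uses. If $\ell$ is above $1/f$ by a polylogarithmic factor, a new polynomial-time weighted quartet method attains the full-data rate. The threshold is thus about one substitution per gene on the shortest branch, far below the $1/f^2$ sites needed to resolve that branch from one gene.

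**Key words:** phylogenomics, summary methods, concatenation, weighted quartets, sample complexity, communication complexity.

## Introduction

Species trees are often estimated in two steps. A tree is inferred from each gene separately, and a summary method combines these trees. This design scales well and accommodates incomplete lineage sorting (ILS), but it discards the alignments. When genes are short and discordance is low, concatenating the alignments is often more accurate.

Zhang and Mirarab (2022) recovered much of this accuracy with weighted ASTRAL, which weights quartets by gene tree branch lengths and supports. For scalability, their weights are *implicit*: all of them are computed from $O(n)$ numbers attached to a gene tree. In their simulations, concatenation kept an advantage with the shortest genes, and with early speciations under low ILS. The remaining gap might call for better gene trees or better weights. It might also be an unavoidable cost of reducing a gene to about $n$ numbers.

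Earlier theory does not decide between these explanations. Shekhar et al. (2018) bounded the number of true gene trees that ASTRAL needs. Roch et al. (2019) showed that standard methods combining maximum likelihood topologies can be inconsistent at fixed gene length, which leaves other estimators and annotations open. Dasarathy et al. (2015) and Mossel and Roch (2017) studied data requirements without limiting the size of what is retained from a gene.

Such limits are studied in distributed statistics (Zhang et al., 2013; Braverman et al., 2016; Barnes et al., 2020). The closest result is due to Dagan and Shamir (2018), who proved that finding one weakly correlated pair of coordinates with the optimal number of samples requires communication quadratic in the dimension. Their main theorems on correlations assume far more samples per machine than coordinates, and they hold even with interaction. Trees behave differently: we will see that either interaction or sufficiently long genes removes the cost.

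Here, we compare all summaries of roughly the size of an annotated gene tree with methods that see the alignments. Under the assumptions in the abstract, we find the number of genes required on both sides of a threshold at $\ell\approx1/f$. To our knowledge, the lower bound is the first separation between sequence-based inference and this whole class of two-step methods.

## Result

### Summaries of bounded size

We allow any rule that turns one alignment into $B$ bits per species, followed by any rule that combines the resulting strings. A gene tree with lengths and supports stored to polylogarithmic precision has polylogarithmic $B$. The class therefore includes ASTRAL, branch contraction, and all three weighted versions of ASTRAL, with any estimator that treats genes separately. Formal statements appear in Material and Methods.

### Short genes: no weighting closes the gap

When $\ell(f+\theta)$ is below the reciprocal of a logarithm, summaries need about $\min(\ell,n)/B$ times as many genes as concatenated distances (Theorem 1). This holds even under a molecular clock. With fewer genes, a constant fraction of the branches is missed in expectation. For $\ell\le n$, an annotated gene tree is thus worth little more, in the worst case, than one column of its alignment.

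The difficult trees are rapid radiations. A gene carries weak evidence about each of roughly $n^2$ possible sister pairs. Only about $n$ of these comparisons matter, but a short gene does not reveal which ones.

### Long genes: implicit weights suffice

When $\ell f$ exceeds a polylogarithm and $\theta$ is small, a gene can identify the comparisons that matter. A substitution on a branch with many species on both sides produces a recognizable site. By restricting attention to such sites, we reconstruct the gene tree up to polytomies of polylogarithmic degree (Proposition 2).

We attach a small table of distances to each polytomy. These tables define implicit quartet weights, and the resulting method meets the sample bound of concatenated distances up to a constant (Theorem 2).

### The threshold

Table 1 combines the two results. If $\nu\ge1$, the exponent for summaries drops from 2 to 1 as $\sigma$ passes 1.

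| Gene length | Full alignments | Best summary method |
|---|---|---|
| $0<\sigma<1$ | $2-\sigma$ | $2-\sigma+\min(\sigma,\nu)$ |
| $1<\sigma<2$ | $2-\sigma$ | $2-\sigma$ |

**Table 1.** Exponent of $1/f$ in the worst-case number of genes, for $n\approx f^{-\nu}$, $\ell\approx f^{-\sigma}$, $\theta=O(f)$, and sufficiently large polylogarithmic $B$ (Corollary 1).

## Discussion

### Further observations

Below the threshold, matching concatenation requires about $n\min(\ell,n)$ bits per gene. This is the size of the alignment or of the distance matrix, whichever is smaller.

The loss arises because genes are summarized separately. If the combining step may ask each gene for distances chosen in light of earlier answers, $O(n\log n)$ distances per gene suffice at every gene length (Proposition 1c). This gives a statistical reason to pass information from the species tree back to the genes.

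### Limits and future work

The results are asymptotic and worst-case. They agree qualitatively with the simulations of Zhang and Mirarab (2022), but do not predict errors at those sample sizes. The polylogarithmic factors in Theorem 2 are large, and we do not claim that weighted ASTRAL itself attains its bound.

Statistical binning, co-estimation, and explicit lists of all quartet weights fall outside the class of small, separate summaries. We do not treat rate variation across sites or genes. The window around $\ell=1/f$ remains open, as does the high-ILS range in which $\ell f$ is small but $\ell\theta$ is large.

## Material and Methods

### Notation and background

Fix an irreducible reversible rate matrix $Q$ on $q\ge2$ states, with stationary law $\pi$. Scale lengths so that $-1$ is an eigenvalue, and let $\varphi$ be a corresponding right eigenvector with $\mathbb E_\pi\varphi^2=1$. The positive constants $C$ and $c$ depend only on $Q$ and may change between occurrences. In hypotheses, $C$ is sufficiently large and $c$ is sufficiently small.

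Let $\mathcal S(n,f)$, for $n\ge5$ and $0<f\le1/2$, be the set of rooted binary species trees on $n$ species with non-pendant branches of length at least $f$ and root-to-leaf distances at most 1. No clock is assumed.

Each of $k$ independent genes samples one lineage per species. Two lineages in the same population coalesce at rate $1/\theta$, where $0<\theta\le1$. A branch of length $f$ thus has $f/\theta$ coalescent units. On each gene tree $G$, $\ell$ independent stationary sites evolve under $Q$. Put
$$\Lambda=\log(n\ell/f),\qquad k_0=\Big(1+\frac{1/\ell+\theta^2}{f^2}\Big)\log n .$$

A *summary method of size $B\ge1$* maps each alignment to at most $Bn$ bits and computes a tree from the $k$ strings. The maps may depend on the gene index, on $Q,n,\ell,k,f,\theta$, and on shared randomness. They may not depend on other alignments.

Let $k^*(B)$ be the least $k$ for which such a method recovers the unrooted topology of every $S\in\mathcal S(n,f)$ with probability at least $2/3$. Let $k^*(\infty)$ be the corresponding number for unrestricted methods.

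For distinct species $a,b$, we use the standard identities
$$\mathbb E[\varphi(X_a)\varphi(X_b)\mid G]=e^{-d_G(a,b)},\qquad d_G(a,b)=d_S(a,b)+2T_{ab},\tag{1}$$
where $X_a$ is the state of $a$ at a site and $T_{ab}$ is exponential with mean $\theta$. From a set of sites we estimate
$$\hat d_{ab}=-\log\max\big\{\text{mean of }\varphi(X_a)\varphi(X_b),\ e^{-5}\big\}.\tag{2}$$
If a dissimilarity is within $f/4$ of $d_S$ plus a constant on all distinct pairs, the smallest of the three pairwise sums identifies every quartet of $S$.

We write $G|W$ for the unrooted tree induced by a leaf set $W$. Its *core* is the closed subtree formed by its internal edges.

### Theoretical results

All proofs are in the Appendix. We first record benchmarks obtained from known ideas. Part (a) uses the concatenated distances of Dasarathy et al. (2015). Part (b) divides pairs among genes as in Dagan and Shamir (2018). Part (c) uses adaptive insertion, as in Kannan et al. (1996).

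**Proposition 1.**

*(a) Distances computed from the concatenated alignment give $k^*(\infty)\le Ck_0$.*

*(b) If $B\ge C\log(2\ell)$, then $k^*(B)\le C\min\{f^{-2}\log n,\ nk_0\}$.*

*(c) The bound in (a) is attained by adaptively requesting the $q\times q$ count tables of $O(n\log n)$ species pairs from each gene.*

**Theorem 1.** *Suppose $\lambda:=\ell(f+\theta)\Lambda\le c$, and let $\kappa=\exp(C\log n/\log\log n)$. If*
$$k\le\frac{c}{\kappa\Lambda^2}\cdot\frac{\min(\ell,n)}{B}\cdot\frac1{\ell f^2},\tag{3}$$
*then every summary method of size $B$ misses at least $0.4\lfloor n/5\rfloor$ branches in expectation on some ultrametric $S\in\mathcal S(n,f)$. It recovers that tree with probability at most $0.6$. If also $\lambda\le n^{-\eta}$ for a fixed $\eta>0$, then $\kappa$ can be replaced by a constant depending on $\eta$ and $Q$.*

**Theorem 2.** *Suppose $\ell\ge\Lambda^C/f$ and $\theta\le c/\Lambda$. A polynomial-time summary method of size $\Lambda^{O(1)}$ recovers every $S\in\mathcal S(n,f)$ with probability at least $2/3$ from $k=\lceil Ck_0\rceil$ genes. On success, its output is the unique maximizer of a weighted quartet score.*

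**Corollary 1.** *Fix $\nu>0$ and $\sigma\in(0,2)\setminus\{1\}$. Let $f\to0$ with $n=\lceil f^{-\nu}\rceil$, $\ell=\lceil f^{-\sigma}\rceil$, $\theta=O(f)$, and $\Lambda^C\le B\le f^{-o(1)}$. Then $k^*(\infty)=f^{-(2-\sigma)+o(1)}$, and*
$$\frac{k^*(B)}{k^*(\infty)}=\begin{cases}f^{-\min(\sigma,\nu)+o(1)},&\sigma<1,\\ f^{o(1)},&\sigma>1.\end{cases}$$

### Algorithm for long genes

Split each alignment into two halves. The first determines a contracted gene tree, and the second determines its annotations. Let $\delta=C\sqrt{\Lambda/\ell}$, let $R=\Lambda^{O(1)}$ be an integer fixed in the proof, and put $\varepsilon=R^3\delta$.

**Certifying quartets.** Using (2) on the first half, define
$$\hat\Delta(a,a',b,b')=\hat d_{ab}+\hat d_{a'b'}-\hat d_{aa'}-\hat d_{bb'}.$$

*Rule 1.* Certify $aa'|bb'$ if $\hat\Delta(a,a',b,b')>4\delta$.

*Rule 2.* Take a *witness set* $U$ of at most $R$ other species such that $|\hat\Delta|\le50R^2\delta$ on all quadruples of distinct species in $U\cup\{a,a',b,b'\}$.

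A *filter* consists of $q$ centers in $\{0,\dots,R\}^q$ and a radius in $\{0,\dots,R\}$. Let $E$ be the event that a site's vector of state counts on $U$ is farther than this radius from every center, in $L^1$ distance.

For each member $v$ of the quartet, choose two other members $v',v''$ and set
$$\hat\rho_v=e^{-(\hat d_{vv'}+\hat d_{vv''}-\hat d_{v'v''})/2},\qquad \psi_v=\varphi(X_v)/\hat\rho_v,$$
$$\Phi=\mathbf 1_E\,(\psi_a-\psi_b)(\psi_{a'}-\psi_{b'}).$$
Certify $aa'|bb'$ if, for some filter, the sample mean of $\Phi$ exceeds $C_1\big(\varepsilon\hat P(E)^{1/2}+\varepsilon^2\big)$. Here $\hat P$ denotes sample frequency and $C_1$ is a large constant.

**Building the tree.** Start with the star tree $T$. While some vertex has degree above $R$, choose one species from each of its branches, forming a set $\mathcal V$. Fix $o\in\mathcal V$ and a set $W\subseteq\mathcal V\setminus\{o\}$ of size $R$. Then proceed as follows.

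1. Certify quartets of $\mathcal V$ by Rule 1, and by Rule 2 with all witness sets $U\subseteq W$ of size at least $R-4$.
2. For distinct $a,b\in\mathcal V\setminus\{o\}$, put $\mathcal C_{ab}=\{a\}\cup\{z:za|bo\text{ is certified}\}$.
3. If some $\mathcal C_{ab}$ defines a nontrivial split of $\mathcal V$ all of whose quartets are certified, refine the vertex by that split.
4. Otherwise, choose $a,b\in W$ with $|\mathcal C_{ab}|\ge R$. Replace $W$ by $R$ members of $\mathcal C_{ab}$ and return to step 1.

If step 4 is impossible, or occurs more than $n$ times for one refinement, output an empty summary, which is then ignored.

**Proposition 2.** *Under the hypotheses of Theorem 2, with probability at least $1-1/(50k)$, this procedure returns a contraction $T$ of the true gene tree with maximum degree at most $R$.*

Accepting a split only when all its quartets are supported follows Berry and Gascuel (2000). Daskalakis et al. (2011) also return contracted trees, with a guarantee for branches longer than about $\ell^{-1/2}$. Rule 2 reaches lengths near $1/\ell$ on branches with enough witnesses. It is related to the use of many leaves to estimate ancestral states (Mossel, 2004).

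**Annotations and weights.** Root $T$ at species 1, and represent each clade by its least label. From the second half of the alignment, store count tables for all pairs $(1,a)$ and for all pairs of representatives of sibling clades. Let $\hat d'$ be the resulting estimates (2).

Put $\tilde d_{1a}=\hat d'_{1a}$. For distinct $a,b\ne1$, let $a^*,b^*$ represent the children of their most recent common ancestor (MRCA) in $T$ that contain them. Set
$$\tilde d_{ab}=\hat d'_{1a}+\hat d'_{1b}+\hat d'_{a^*b^*}-\hat d'_{1a^*}-\hat d'_{1b^*}.\tag{4}$$
The gene gives $aa'|bb'$ the weight $-\tilde d_{aa'}-\tilde d_{bb'}$. Sum these weights over genes, choose the heaviest resolution of each quartet, and return the tree displaying these resolutions, if there is one.

## Appendix: Proofs

### Proof of Proposition 1

By (1), the concatenated mean in (2) has expectation $e^{-d_S(a,b)}/(1+2\theta)\ge e^{-4}$. Apply Hoeffding's inequality conditionally on the gene trees. Then apply Bernstein's inequality to the variables $1-e^{-2T_{ab}}\le2T_{ab}$. The probability of an error above $cf$ is at most
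$$2e^{-ck\ell f^2}+2e^{-ck\min(f^2/\theta^2,\,f/\theta)}.\tag{5}$$
A union bound over pairs proves (a).

For (b), each gene can report one site, and Hoeffding's inequality gives the first bound. Alternatively, partition the pairs into at most $n$ matchings. Assign $Ck_0$ genes to each matching, and let them report its count tables.

For (c), work on the event from (a) that all quartets are estimated correctly. Insert species one at a time. At a vertex of the current tree, one quartet identifies the direction of the new species. Centroid search therefore places it using $O(\log n)$ quartets. ∎

### Proof of Theorem 1

We bound conditional expectations of scores, as in Barnes et al. (2020), and add information over coordinates, as in Braverman et al. (2016). The additional difficulty is that different placements of a species have different ancestral sequences. Lemma 1 handles this by decoupling.

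Write $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. This quantity is convex and is subadditive over independent observations. Total variation is at most $H$. It suffices to bound the average error under a prior for each fixed value of the method's randomness.

**Step 1: the prior.** Put $N=\lfloor n/5\rfloor$ and $F=f+10\theta\Lambda$. Form $2N$ cherries of *reference* species $(j,0),(j,1)$, each with its node at height $1/2$. Extend their stems to height $1/2+F$. Join these stems and the $n-5N$ spare species by a balanced tree, with successive levels $f$ apart.

The other $N$ species are *mobile*. Choose a uniform injection $V:[N]\to[2N]$ and independent uniform bits $s_i$. Attach mobile species $i$ to the pendant branch of $(V_i,s_i)$ at height $1/2-f$. Since $(f+\theta)\Lambda\le c$, the resulting ultrametric tree belongs to $\mathcal S(n,f)$.

Modify the coalescent by merging all lineages remaining in a stem at height $1/2+F$. Inequality (3) implies $k\le f^{-2}$. The modification therefore changes the law of all the data by at most $6Nke^{-F/\theta}<0.01$ in total variation. We work in the modified model.

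**Step 2: conditioning.** For one gene, let $\Omega$ consist of:

- the gene tree restricted to the non-mobile species;
- their sequences, including the reference sequences $Y_{j0},Y_{j1}$;
- the sequence $Z_j$ at height $1/2+F$ in each stem $j$;
- the root sequence $Z_0$.

By sampling consistency of the coalescent, the law of $\Omega$ does not depend on $(V,s)$. Given $(\Omega,V,s)$, the mobile sequences $X^1,\dots,X^N$ are independent, because they occupy different stems. Let $P_{js}$ be the conditional law, given $\Omega$, of a mobile sequence attached to $(j,s)$.

Put $K=e^{Q/2}$, whose entries are positive, and define
$$P_j=\bigotimes_{t=1}^{\ell}K(Z_{jt},\cdot),\qquad P_*=\bigotimes_{t=1}^{\ell}K(Z_{0t},\cdot).$$

**Step 3: expansion.** Condition also on the point where the mobile lineage joins the reference gene tree. This point is within $2F$ of the point carrying $Z_j$.

Given $Z_{jt}$, every value of $(Y_{j0t},Y_{j1t})$ has probability at least $c$. Hence, even given $\Omega$, the state at the joining point differs from $Z_{jt}$ with probability $O(F)$. The mobile sequence therefore has density
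$$\prod_{t=1}^{\ell}\big(1+g_t(X_t)\big),\qquad |g_t|\le CF,\quad \mathbb E_jg_t(X_t)=0,\tag{6}$$
with respect to $P_j$.

Since $\ell F\le10\lambda$, this density lies in $[1/2,2]$. The same is true of the mixture $P_{js}/P_j$. By orthogonality, the terms of degree at least two in (6) have total squared $L^2(P_j)$ norm at most $C(\ell F^2)^2\le CF^2$.

The mobile lineage coalesces below height $1/2$ with probability $p=1-e^{-f/\theta}$, independently of $\Omega$. On the complementary event, the law of its joining point does not depend on $s$. Subtracting gives
$$\frac{P_{j0}-P_{j1}}{P_j}=pF\Big(\sum_t a_{jt}(X_t)+r_j(X)\Big),\tag{7}$$
where
$$|a_{jt}|\le C,\qquad \mathbb E_ja_{jt}(X_t)=0,\qquad \mathbb E_jr_j^2\le C,\qquad pF\le11f\Lambda.$$
Here $Fa_{jt}$ is the difference of the two functions $g_t$, averaged over the height of the early coalescence. It depends only on $Z_{jt},Y_{j0t},Y_{j1t}$ and the coalescence height of the two references. It changes sign when $Y_{j0t}$ and $Y_{j1t}$ are exchanged.

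Consider any random map from $X$ to a message $M$. Define
$$\Gamma_j=\mathbb E_j\Big(\mathbb E_j\Big[\sum_t a_{jt}(X_t)\Bigm| M\Big]\Big)^2\le C\ell.$$
Both message laws dominate half the message law under $P_j$. Thus (7) and $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$ give
$$H^2\big(P_{j0}^M,P_{j1}^M\big)\le Cf^2\Lambda^2(1+\Gamma_j).\tag{8}$$

**Step 4: typical values of $\Omega$.** Let $\mathcal D_j=\{t:Z_{jt}\ne Z_{0t}\}$. Except with probability $1/n$, the gene tree root is at most $f\lceil\log_2n\rceil+3\theta\log n$ above height $1/2+F$. Given such a tree, $|\mathcal D_j|$ is binomial with mean at most $C\lambda$.

Let $D\ge1$ be the least integer with $(C\lambda)^D/D!\le n^{-2}$. Then all $|\mathcal D_j|\le D$, except with a further probability $1/n$. Taking $c$ small ensures $C\lambda\le\sqrt\lambda\le1$. Hence $D=O(\log n/\log\log n)$, and $D\le\lceil4/\eta\rceil$ if $\lambda\le n^{-\eta}$.

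For each state $x$, form the $2N\times\ell$ matrix $A_x=(a_{jt}(x))$. Given the restricted gene tree and all the $Z_j$, its entries are independent and bounded. They have mean zero because the two references are exchangeable.

An $m\times m'$ matrix with independent, centered, uniformly bounded entries has operator norm at most $C(\sqrt m+\sqrt{m'}+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5). So all $\|A_x\|^2\le C(n+\ell)$, except with probability $1/n$.

Call $\Omega$ *typical* if these bounds on $|\mathcal D_j|$ and $\|A_x\|$ hold. This has probability at least $1-3/n$.

**Lemma 1.** *Fix a typical $\Omega$ and a random map $X\mapsto M$. Let $I_{js}$ be the mutual information $I(X;M)$ when $X\sim P_{js}$. For every $(j',s')$,*
$$\sum_j\Gamma_j\le C^D\big(n+(n+\ell)I_{j's'}\big).$$

*Proof.* The sites in $\mathcal D_j$ contribute at most $CD$ in absolute value to $\sum_ta_{jt}(X_t)$. To treat the other sites, let $U$ be a uniformly random subset of $[\ell]$, and put $L_j^U=\sum_{t\in U}a_{jt}(X_t)$. Then
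$$\sum_{t\notin\mathcal D_j}a_{jt}(X_t)=2\,\mathbb E_U\big[L_j^U\mid U\cap\mathcal D_j=\emptyset\big].$$
The conditioning event has probability at least $2^{-D}$. Jensen's inequality, followed by additional conditioning on $X_{U^c}$, yields
$$\Gamma_j\le CD^2+C^D\,\mathbb E_U\Big[\mathbf 1_{\{U\cap\mathcal D_j=\emptyset\}}\,\mathbb E_j\big(\mathbb E_j[L_j^U\mid M,X_{U^c}]\big)^2\Big].$$

When $U\cap\mathcal D_j=\emptyset$, the density $P_j/P_*$ is a function of $X_{U^c}$ and is at most $C^D$. The inner conditional expectation is therefore the same under $P_j$ and $P_*$. Since $a_{jt}$ is centered, it equals $\sum_x(A_xv_x)_j$, where
$$v_x(t)=\mathbf 1_{\{t\in U\}}\big(P_*(X_t=x\mid M,X_{U^c})-K(Z_{0t},x)\big).$$
These vectors do not depend on $j$. Change the outer measure to $P_*$, drop the indicator of $U\cap\mathcal D_j=\emptyset$, and sum over $j$:
$$\sum_j\Gamma_j\le CnD^2+C^D(n+\ell)\,\mathbb E_U\mathbb E_*\sum_x\|v_x\|^2.$$
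Pinsker's inequality and the independence of sites under $P_*$ give
$$\mathbb E_*\sum_x\|v_x\|^2\le2\sum_{t\in U}I_*(X_t;M,X_{U^c})\le2I_*(X_U;M\mid X_{U^c})\le2I_*(X;M).$$

Finally, $P_{j's'}\ge P_{j'}/2\ge C^{-D}P_*$. Mutual information is nonnegative and concave in the input law, so $I_*(X;M)\le C^DI_{j's'}$. ∎

**Step 5: summing over species and genes.** Let $M$ be the summary of one gene. Let $h_i$ be the squared Hellinger distance between the laws of $(\Omega,M)$ under $s_i=0$ and $s_i=1$, given $(V,s_{-i})$ and then averaged over $(V,s_{-i})$.

Condition on $(\Omega,V_{-i},s_{-i})$. Averaging over the other mobile sequences defines a random map $X^i\mapsto M$ that does not depend on $(V_i,s_i)$. Moreover, $V_i$ is uniform on $N+1\ge n/5$ stems.

Apply (8), using Lemma 1 for typical $\Omega$ and $\Gamma_j\le C\ell$ otherwise. This gives
$$h_i\le C^Df^2\Lambda^2(1+\ell/n)\big(1+I(X^i;M\mid\Omega,V,s)\big).$$
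The mobile sequences are conditionally independent, so
$$\sum_iI(X^i;M\mid\Omega,V,s)\le I(X^1,\dots,X^N;M\mid\Omega,V,s)\le CBn.$$
Thus $N^{-1}\sum_ih_i\le C^Df^2\Lambda^2B(1+\ell/n)$.

Genes are independent given $(V,s)$. For all $k$ genes together, the total variation between the two values of $s_i$, averaged over $i$ and $(V,s_{-i})$, is therefore at most
$$\big(kC^Df^2\Lambda^2B(1+\ell/n)\big)^{1/2}.$$
Since $1+\ell/n\le2\ell/\min(\ell,n)$, inequality (3) makes this at most $0.1$. Even with $V$ revealed, the bits are then guessed with average error at least $0.45$. In the unmodified model, the error is at least $0.44$.

An output tree containing the true cherry $\{i,(V_i,s_i)\}$ determines $s_i$. Hence, for some $(V,s)$, the expected fraction of these $N$ cherries that is missed is at least $0.4$. Both conclusions follow. ∎

### Proof of Proposition 2

We use $\log k=O(\Lambda)$ throughout. The first lemma shows that the coalescent does not create large clusters of very short branches.

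**Lemma 2.** *With probability at least $1-1/(100k)$, the gene tree $G$ has diameter at most 4, and every connected set of $r=\lceil C\Lambda^2\rceil$ internal edges contains an edge of length at least $f'=cf/\Lambda^3$.*

*Proof.* All pairs coalesce within distance 1 above the species root, except with probability $n^2e^{-1/\theta}$. This gives the diameter bound.

Put $L=\lceil C\Lambda\theta/f\rceil$. The time needed to reduce any number of lineages to at most $L$ is dominated by a sum of independent exponentials with rates $\binom i2/\theta$, $i>L$. Its moment generating function at $L/(4\theta)$ is at most $e$, because $\sum_{i>L}\binom i2^{-1}=2/L$. So more than $L$ lineages leave a non-pendant branch with probability at most $e^{1-Lf/(4\theta)}$. By a union bound, we may assume every population holds at most $2L$ lineages.

Cut the non-pendant branches, and the first unit of the root population, into segments of length between $\zeta=cf/\Lambda$ and $2\zeta$. We claim that no $m=\lceil C\Lambda\rceil$ lineages merge into one within a segment. If $\theta\le f$, take $m>2L$.

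If $\theta>f$, choose $c$ so that $4L\zeta\le\theta$. A specified set of $m$ lineages merges within a segment with probability at most
$$\frac{(2\zeta/\theta)^{m-1}}{(m-1)!}\prod_{i=2}^m\binom i2=m!\,(\zeta/\theta)^{m-1}.$$
Summing over sets gives at most $2L\,2^{1-m}$. A union bound over the $O(n/\zeta)$ segments proves the claim with the required probability.

A connected part of $G$ of total length below $\zeta$ has all its nodes in one segment and the segments immediately below it. It thus has fewer than $m^2$ nodes. Take $r=m^2$ and $f'=\zeta/r$. ∎

Fix such a $G$. Except with probability $1/(100k)$, the first half of its alignment satisfies
$$|\hat d_{ab}-d_G(a,b)|\le\delta,\qquad \big|\hat P(E')^{1/2}-P(E')^{1/2}\big|\le\varepsilon.\tag{9}$$
Here $a,b$ range over all pairs. The event $E'$ ranges over all filters on all sets of at most $R$ species, and over their intersections with patterns on four species.

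The first bound follows from Hoeffding's inequality. For the second, a frequency from $m$ trials satisfies $\Pr(|\sqrt{\hat p}-\sqrt p|>x)\le2e^{-mx^2}$ (Okamoto, 1959). There are $e^{O(R\Lambda)}$ events, so we may take $x=\sqrt R\,\delta\le\varepsilon$. We assume (9) from now on.

**Lemma 3.** *Every certified quartet is displayed by $G$. Rule 1 certifies every quartet whose internal path is longer than $4\delta$.*

*Proof.* The claims about Rule 1 follow from the four-point condition and (9).

For Rule 2, the condition on $U$ bounds every internal edge of $G|(U\cup\{a,a',b,b'\})$ by $27R^2\delta$. The core of this tree therefore has total length $O(\varepsilon)$. If $t_v$ is the pendant length of $v$ in this tree, then $e^{-t_v}/\hat\rho_v=1+O(\varepsilon)$.

Hold the $\hat\rho_v$ fixed and consider a fresh site. Let $\mathcal H$ be its substitution history on the core, and let $z_v$ be the state where $v$ meets the core. Given $\mathcal H$, the leaves are independent, so
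$$\mathbb E[\Phi\mid\mathcal H]=P(E\mid\mathcal H)\big(\varphi(z_a)-\varphi(z_b)+O(\varepsilon)\big)\big(\varphi(z_{a'})-\varphi(z_{b'})+O(\varepsilon)\big).$$
The core has one substitution with probability $O(\varepsilon)$, and more than one with probability $O(\varepsilon^2)$. Hence
$$\mathbb E\Phi=\mathbb E\Big[P(E\mid\mathcal H)\big(\varphi(z_a)-\varphi(z_b)\big)\big(\varphi(z_{a'})-\varphi(z_{b'})\big);\ \text{exactly one substitution}\Big]+O(\varepsilon^2).\tag{10}$$

For a single substitution, the product is nonnegative if the induced split is $aa'|bb'$. It is nonpositive if the split is $ab'|a'b$, and zero otherwise. So $\mathbb E\Phi\le C\varepsilon^2$ unless $G$ displays $aa'|bb'$.

The statistic $\Phi$ is a linear combination, with bounded coefficients, of $q^4$ indicators covered by (9). Its sample mean is therefore within
$$C\big(\varepsilon\hat P(E)^{1/2}+\varepsilon^2\big)\tag{11}$$
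of $\mathbb E\Phi$, even though the coefficients depend on the data. Taking $C_1$ large proves the lemma. ∎

We now fix the parameters. Put
$$J=\lceil\log_2\log_2\ell\rceil,\qquad m_j=C_0^{\,j}\big\lceil C\sqrt{R\Lambda}\big\rceil\quad(0\le j\le J),\qquad \xi=C_2R^3\varepsilon^2,$$
where $C_0$ and $C_2$ are large constants. Since $C_0^J=\Lambda^{O(1)}$, we can choose $R=\Lambda^{O(1)}$ with $R\ge(r+3)m_J$. Then $\xi=\Lambda^{O(1)}/\ell$. The hypothesis on $\ell$ ensures that $\varepsilon$ is small and $8\xi<f'$.

**Lemma 4.** *For every set $W$ of $R$ species, $G|W$ has an internal edge $e$ with the following property. Every quartet of $G$ whose internal path overlaps $e$ in length at least $\tau=|e|/(4R)$ is certified, either by Rule 1 or by Rule 2 with some $U\subseteq W$ of size at least $R-4$.*

*Proof.* If some internal edge is longer than $16R\delta$, Rule 1 suffices. Assume otherwise, so that the core of $G|W$ has length at most $16R^2\delta$.

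*Choosing the edge.* Say that an edge of $G|W$ has *level $j$* if each side contains at least $m_j$ members of $W$. Let $u_j$ be the greatest length of such an edge.

The edges of level $J$ form a connected set. If there are $m$ of them, they are bordered by $m+3$ branches, each containing fewer than $m_J$ members of $W$. For $m=0$, this holds at a centroid vertex. Thus $R<(m+3)m_J$, so $m>r$. Lemma 2 gives $u_J\ge f'$.

Some $j\in\{1,\dots,J\}$ satisfies
$$u_j\ge\sqrt{\xi u_{j-1}}+\xi.\tag{12}$$
Otherwise, starting from $u_0/\xi\le\ell$, induction gives $u_j/\xi\le4\ell^{2^{-j}}$. This would imply $u_J\le8\xi<f'$. Let $e$ be an edge of level $j$ and length $u_j$, for a $j$ satisfying (12).

*Choosing the witnesses.* Take a quartet $aa'|bb'$ with overlap at least $\tau$. By Rule 1, we may assume its internal path has length at most $4\delta$.

Each component of $G$ minus the core of $G|W$ contains at most one member of $W$. Remove from $W$ the members whose component contains a species of the quartet, and call the remaining set $U$. At most four members are removed.

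The core of $G|W$ and the quartet's internal path have a connected union of length at most $20R^2\delta$. Each component of its complement contains at most one member of $U\cup\{a,a',b,b'\}$. The union therefore contains the core induced by these species. By (9), their values of $|\hat\Delta|$ are at most $44R^2\delta$, so $U$ is an admissible witness set.

*Choosing the filter.* Use the notation of Lemma 3. Given $\mathcal H$, the count vector on $U$ has mean
$$\mu=\sum_{v\in U}e^{t_vQ}(z_v,\cdot).$$
Let $\mu_y$ be this vector when all $z_v$ equal $y$.

Suppose the only substitution on the core lies in $e$ and changes $x$ to $x'$. Each of these states is then taken by at least $m_j-4$ of the $z_v$. We claim that
$$\|\mu-\mu_y\|_1\ge c_0m_j\quad\text{for every state }y,\tag{13}$$
where $c_0\in(0,1]$ depends only on $Q$.

Let $\varphi_i$ be the nonconstant members of a $\pi$-orthonormal eigenbasis of $Q$, with eigenvalues $-\gamma_i$. Then
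$$(\mu-\mu_y)\cdot\varphi_i=\sum_{v\in U}e^{-\gamma_it_v}\big(\varphi_i(z_v)-\varphi_i(y)\big),\qquad t_v\le4.$$
If $y\in\{x,x'\}$, choose $i$ with $\varphi_i(x)\ne\varphi_i(x')$. Otherwise, completeness of the basis gives
$$\sum_i\big(\varphi_i(x)-\varphi_i(y)\big)\big(\varphi_i(x')-\varphi_i(y)\big)=1/\pi_y>0,$$
so some $i$ makes both differences nonzero and of the same sign. In either case, no cancellation occurs in the sum over $v$. This proves (13).

Use the rounded vectors $\mu_y$ as centers and $\lfloor c_0m_j/2\rfloor$ as the radius. Take $C_0\ge8/c_0$. If all but at most $m_{j-1}$ of the $z_v$ equal $y$, then
$$\|\mu-\mu_y\|_1\le2m_{j-1}\le c_0m_j/4.$$
Hoeffding's inequality and the choice of $m_0$ give $P(E\mid\mathcal H)\le1/\ell$ in this case. They also give $P(E\mid\mathcal H)\ge1/2$ under (13).

A single substitution leaving more than $m_{j-1}$ witnesses on each side must lie on an edge of level $j-1$. These edges have total length at most $Ru_{j-1}$. Therefore
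$$P(E)\le C(Ru_{j-1}+\varepsilon^2).$$

With probability at least $c\tau$, the core has exactly one substitution, which lies in the overlap and changes the value of $\varphi$. All other single-substitution terms in (10) are nonnegative. So $\mathbb E\Phi\ge c\tau-C\varepsilon^2$.

By (9) and (11), Rule 2 succeeds provided
$$\tau\ge C\big(\varepsilon\sqrt{Ru_{j-1}}+\varepsilon^2\big).$$
Since $\tau=u_j/(4R)$, this follows from (12) when $C_2$ is large. ∎

**Correctness of the procedure.** Suppose inductively that $T$ is a contraction of $G$. By Lemma 3, any split accepted in step 3 is a split of $G|\mathcal V$. The branches at the chosen vertex are sides of splits of $G$, so the refinement is again a contraction of $G$.

Root $G|\mathcal V$ at $o$, and let $e$ and $\tau$ be given by Lemma 4. Cut the path $e$ at its highest point, and let $e'$ be the longer part. It is a descending path of length at least $2R\tau$. There are two cases.

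- Some edge of $G|\mathcal V$ in $e'$ has length at least $\tau$. All quartets of its split are then certified. Its lower clade equals $\mathcal C_{ab}$ for any $a$ in that clade and $b$ in the sibling clade. Step 3 succeeds.
- All these edges are shorter than $\tau$. Some vertex of $e'$ then lies at a distance in $[\tau,2\tau)$ from its top. More than $2R-2$ edges of $e'$, and hence at least $R$ leaves, lie below this vertex. Choose $a\in W$ beyond the lower end of $e'$, and $b\in W$ beyond the opposite end of $e$. For every leaf $z\ne a$ below the vertex, the internal path of $za|bo$ overlaps $e$ by at least $\tau$. Thus $|\mathcal C_{ab}|\ge R$, and step 4 is possible.

Whichever pair step 4 chooses, Lemma 3 places $\mathcal C_{ab}$ below one child of the MRCA of $a$ and $b$. The MRCA of $W$ therefore moves strictly downward, and a refinement occurs within $n$ rounds.

There are at most $n$ refinements. Each round examines at most $n^4$ quartets and $R^{O(1)}$ witness sets and filters, with $R<n$. The running time is polynomial. ∎

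### Proof of Theorem 2

A summary holds $T$ and $O(nR)$ count tables, which take $O(nR\Lambda)$ bits. By Proposition 2, all $k$ trees are contractions of their gene trees with probability at least $0.98$. The event used in that proof also bounds every gene tree diameter by 4. Condition on the gene trees and first halves, on this event.

In (4), the pairs $(a,b)$ and $(a^*,b^*)$ have the same MRCA in $G$ rooted at species 1. So (4) equals $d_G(a,b)$ when exact distances are substituted.

The function $x\mapsto-\log\max(x,e^{-5})$ is Lipschitz. Its first-order Taylor remainder about any $x_0\ge e^{-4}$ is at most $C(x-x_0)^2$ in absolute value. The second halves are independent of the first given the gene trees. Hence each $\tilde d_{ab}$ has conditional bias $O(1/\ell)$, and changing one site changes it by $O(1/\ell)$.

By the hypothesis on $\ell$, the bias is below $f/16$. By the bounded differences inequality, the average of $\tilde d_{ab}$ over genes is within $f/16$ of its conditional mean, except with probability $2e^{-ck\ell f^2}$. Unconditionally, (1) and Bernstein's inequality put the average of $d_G(a,b)$ within $f/16$ of $d_S(a,b)+2\theta$. The failure probability here is at most the second term of (5).

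For $k=\lceil Ck_0\rceil$, a union bound shows that, with probability at least $2/3$, every averaged $\tilde d_{ab}$ is within $f/4$ of $d_S(a,b)+2\theta$. The species tree resolution then has strictly greatest weight on every quartet. Thus $S$ uniquely maximizes the total score, and it can be built from these quartets in polynomial time. ∎

### Proof of Corollary 1

Here $k_0=f^{-(2-\sigma)+o(1)}$, so Proposition 1(a) gives the upper bound on $k^*(\infty)$.

The matching lower bound is the analogue of the single-tree bound of Steel and Székely (2002). To verify it, use the prior from Theorem 1, with $k\le f^{-2}$. The construction and (6) require only $(f+\theta)\Lambda\le c$. By (6), convexity and the triangle inequality, $H^2(P_{j0},P_{j1})\le C\ell F^2$. Even with the full alignments, recovering one bit $s_i$ therefore requires
$$k\ge c/(\ell F^2)=f^{-(2-\sigma)+o(1)}.$$

For $\sigma<1$, Theorem 1 and Proposition 1(b) both give the exponent $2-\sigma+\min(\sigma,\nu)$ for $k^*(B)$. For $\sigma>1$, Theorem 2 gives $k^*(B)\le\lceil Ck_0\rceil$, while $k^*(B)\ge k^*(\infty)$ always holds. ∎
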